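\documentclass[10pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\def\N{{\mathbb N}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\renewcommand{\S}[1]{{\mathcal{#1}}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\stack}[1]{\langle #1 \rangle}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\g}{\mathbf{g}}

\begin{document}

\title{Undecidability of Nearest-Neighbor Problems in Dynamic Time Warping Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Euclidean space, linear programming decides whether two finite classes can be separated by one prototype per class. This article shows that the same question is undecidable for real-valued time series under the dynamic time warping (dtw) distance. It is also undecidable whether a given nearest-neighbor classifier changes on a set of positive measure when the dtw-distance is replaced by Jain's warping-invariant semi-metric. Under either distance, no algorithm decides whether a prototype is redundant, and no algorithm approximates the distance from a query to a decision region within a constant factor. Consequently, the length of a separating prototype has no computable bound, in contrast to the length of a sample mean. The proofs encode Diophantine equations by expansions of time series.
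\end{abstract}

\bigskip

\begin{small}
\fbox{\parbox{0.95\textwidth}{\tableofcontents}}
\end{small}
\clearpage

\section{Introduction}

Many classifiers for time series store labeled prototypes and assign a query to the class of the closest prototype under the \emph{dynamic time warping} (dtw) distance \cite{Bagnall2017,Sakoe1978}. The prototypes are either the training examples themselves or a few time series learned from them, often one per class \cite{JainSchultz2018,Somervuo1999}.

Little is known about the decision regions of such classifiers. Jain \cite{Jain2018} observed that replicating elements of a prototype can shrink its Voronoi cell. He removed this effect by collapsing all replications, which turns the dtw-distance into a warping-invariant semi-metric. In experiments, the two distances gave classifiers of similar accuracy \cite{Jain2018,Jain2019}. It remained open when the two classifiers coincide and how much structure the Voronoi cells of either distance have.

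In Euclidean spaces, basic questions about Voronoi cells reduce to linear or convex programming (see e.g.~\cite{Eppstein2022}). In dtw-spaces, an unknown time series also has an unknown length. For the sample mean, this obstacle is removed by the Reduction Theorem of Jain and Schultz \cite{JainSchultz2016}, which bounds the length of a shortest mean by the total length of the sample. Means are therefore computable \cite{Brill2019}, although computing them is NP-hard \cite{Bulteau2020}.

\medskip

We prove that the corresponding problems of classification have no algorithmic solution at all. The results hold for univariate time series and the standard dtw-distance. We are not aware of an earlier undecidability result for this distance. Our contributions are the following.

\bigskip

\noindent
\emph{1. We show that training a classifier with one prototype per class is undecidable.}

No algorithm decides whether two prototypes can classify a given two-class training set without error. This is the dtw-analogue of linear separability, and the simplest case of the task that learning vector quantization addresses heuristically \cite{JainSchultz2018,Somervuo1999}.

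\bigskip

\noindent
\emph{2. We show that it is undecidable whether semi-metrification changes a classifier.}

This holds even if semi-metrification deletes only a single element from the entire set of prototypes. Thus, there is no effective criterion for when the peculiarity found in \cite{Jain2018} affects a decision.

\bigskip

\noindent
\emph{3. We show that semi-metrification does not restore decidability.}

Under both distances, it is undecidable whether a prototype can be removed without changing the classifier, and whether a ball separates two classes. Moreover, the size of the smallest perturbation that moves a query into another class cannot be approximated within any constant factor. This limits how tight a robustness certificate under the dtw-distance, a notion studied in \cite{Liu2026}, can be for nearest-neighbor classifiers.

\bigskip

\noindent
\emph{4. We show that there is no Reduction Theorem for classification.}

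No computable function of the training set bounds the length that separating prototypes may need. For the discrete Fr\'echet distance, which uses the same warping paths, an exponential bound holds.

\bigskip

The closest earlier result is Krob's theorem that equivalence of min-plus automata is undecidable \cite{Krob1994}; see also \cite{Almagor2011}. From there we take the idea of reducing from Hilbert's tenth problem and storing integers as lengths of factors of a word. The squared dtw-distance to a fixed prototype can be viewed as a min-plus automaton. However, its only cycles are loops, and all weights at a state are fixed by one real number. The known reductions choose transitions and weights freely and do not apply. We also use the standard device of keeping gadgets apart by widely spaced values \cite{Abboud2015,Bringmann2015}.

Section \ref{sec:results} states the problems and the results. Section \ref{sec:peculiarities} presents the two peculiarities on which the reductions rest. Section \ref{sec:theory} contains the reductions, and Section \ref{sec:conclusion} closes with limitations and open questions.

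\section{Results}\label{sec:results}

In this section, we fix the terminology, list the decision problems, and outline the argument.

\subsection{The DTW-Distance}

We write $\N=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. A \emph{time series} is a non-empty finite sequence $x=(x_1,\ldots,x_n)$ of reals. Its length is $\abs{x}=n$, its smallest element is $\min x$, and $\S{T}$ is the set of all time series. Concatenation is written as a product, and $x+t$ is obtained by adding $t\in\R$ to every element.

A \emph{warping path} for $x$ and $y$ is a sequence of index pairs that leads from $(1,1)$ to $(\abs{x},\abs{y})$ in steps $(1,0)$, $(0,1)$, and $(1,1)$. A point $(i,j)$ of the path \emph{aligns} $x_i$ with $y_j$. We set
\[
D(x,y)=\min_{p}\sum_{(i,j)\in p}(x_i-y_j)^2 \qquad\text{and}\qquad \delta(x,y)=\sqrt{D(x,y)},
\]
where $p$ ranges over all warping paths. The function $\delta$ is the \emph{dtw-distance}. It satisfies $D(x+t,y+t)=D(x,y)$ and $D(tx,ty)=t^2D(x,y)$.

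An \emph{expansion} of $x$ arises by replacing each element by one or more copies. A time series is \emph{irreducible} if no two consecutive elements are equal. Every $x$ is an expansion of exactly one irreducible time series $x^*$, its \emph{condensed form}. We use two facts from \cite{Jain2018}. First, $\delta(x,y)=0$ holds if and only if $x^*=y^*$, in which case $x$ and $y$ are called \emph{warping identical}. Second,
\begin{equation}\label{eq:expansion}
D(x,z)\le D(x',z)\qquad\text{for every expansion $x'$ of $x$ and every $z\in\S{T}$.}
\end{equation}
The \emph{semi-metric} of \cite{Jain2018}, regarded as a function on pairs of time series, is $\delta^*(x,y)=\delta(x^*,y^*)$.

\subsection{Nearest-Neighbor Problems}\label{subsec:problems}

A \emph{codebook} $\S{D}$ is a finite set of time series, called prototypes, each labeled $+$ or $-$. The \emph{nearest-neighbor classifier} $h_{\S{D}}$ maps $z\in\S{T}$ to the set of labels of the prototypes closest to $z$ under $\delta$. The classifier $h^*_{\S{D}}$ does the same under $\delta^*$. A property holds \emph{almost everywhere} if, for every $n$, it fails only on a Lebesgue null set of $\R^n$.

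In the following problems, the given time series have rational elements. By scaling, we could equally assume integers. The unknown time series range over $\S{T}$.

\begin{enumerate}
\item \emph{Separability}: Given finite sets $\S{X}^+$ and $\S{X}^-$ of time series, are there prototypes $u,v$ such that
\[
\delta(x,u)<\delta(x,v)\ \text{ for all } x\in\S{X}^+ \qquad\text{and}\qquad \delta(x,v)<\delta(x,u)\ \text{ for all } x\in\S{X}^-\,?
\]
In this case, we say that $(u,v)$ \emph{separates} $\S{X}^+$ from $\S{X}^-$.
\item \emph{Agreement}: Given a codebook $\S{D}$, is $h_{\S{D}}=h^*_{\S{D}}$ almost everywhere?
\item \emph{Redundancy}: Given a codebook $\S{D}$ and $b\in\S{D}$, is $h_{\S{D}}=h_{\S{D}\setminus\{b\}}$?
\item \emph{Ball separability}: Given finite sets $\S{X}^+$ and $\S{X}^-$, is there a ball $\{x : \delta(x,z)\le r\}$ that contains $\S{X}^+$ and is disjoint from $\S{X}^-$?
\end{enumerate}
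In addition, we consider the \emph{margin} of a query $q$, which is its distance to the positive decision region:
\[
\operatorname{mar}_{\S{D}}(q)=\inf\{\delta(q,z) \,:\, +\in h_{\S{D}}(z)\}.
\]
Redundancy, ball separability, and the margin are defined for $\delta^*$ in the same way.

\subsection{Approach and Results}

A \emph{root} of an integer polynomial $P$ in $d$ variables is a point $n\in\N^d$ with $P(n)=0$. We rely on the following form of the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Matiyasevich1993}.

\paragraph*{Hilbert's tenth problem:} \emph{There are $d,g\in\N$ such that no algorithm decides whether a given integer polynomial in $d$ variables, of degree at most $g$ in each variable, has a root.}

\medskip

All reductions pass through one intermediate problem. A \emph{warping system} is a finite set of lower bounds on sums of differences of squared dtw-distances, in which the unknowns are time series. Proposition \ref{prop:system} turns $P$ into a warping system that is solvable exactly when $P$ has a root. The coordinates of the root appear as lengths of the unknowns.

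We then realize warping systems in two ways. First, Prop.~\ref{prop:voronoi} constructs a Voronoi cell that has a remote second part exactly when the system is solvable. This gives the following result.

\paragraph*{Theorem \ref{theorem:classifiers}:} \emph{Agreement is undecidable. Under both $\delta$ and $\delta^*$, redundancy and ball separability are undecidable, and the margin cannot be approximated within any constant factor. All this holds for a bounded number of given time series of bounded length.}

\medskip

Second, we construct a training set. Here both prototypes are unknown. Five short examples force one prototype to have length one. The distance of an example to that prototype then depends only on three moments of the example. We control these moments by padding, and the other prototype is left to solve the system.

\paragraph*{Theorem \ref{theorem:separability}:} \emph{Separability is undecidable, even if $\S{X}^+$ has three members and no two examples from different classes are warping identical.}

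\section{Two Peculiarities of the DTW-Distance}\label{sec:peculiarities}

This section shows that comparisons of dtw-distances can multiply, and that labels can dictate the length of a prototype.

\subsection{Expansions Multiply}

The \emph{excess} of $c\in\S{T}$ at $w\in\S{T}$ is
\[
\Delta(c,w)=D(c,w)-D((0),w)=D(c,w)-\norm{w}^2.
\]
For a time series $y$, let $\sigma(y)=\sum_j (y_j-5)$. From $\Delta((s),y)=\sum_j(s^2-2sy_j)=(s^2-10s)\abs{y}-2s\,\sigma(y)$ we obtain
\begin{equation}\label{eq:three}
\Delta((10),y)=-20\sigma(y),\qquad
\Delta((-2),y)=24\abs{y}+4\sigma(y),\qquad
\Delta((4),y)=-24\abs{y}-8\sigma(y).
\end{equation}
If $y$ is the $n$-fold expansion of $(5+\xi)$, then $\sigma(y)=n\xi$. Thus, excesses contain products of an integer and a real. The difficulty is that membership in a Voronoi cell bounds excesses only from below. The next example shows that this suffices to enforce an exact equation.

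\begin{example}\label{ex:multiply}\em
Let $0<\xi<3$. Consider the following conditions on $y,y'\in\S{T}$:
\[
\min y\ge 5+\xi,\quad \sigma(y)\le 1,\quad \min y'\ge 5-\xi,\quad \sigma(y')\le -1,\quad \Delta((-2),y)+\Delta((4),y')\ge 12.
\]
Let $\ell=\abs{y}$ and $\ell'=\abs{y'}$. The first four conditions give $\ell\xi\le 1\le -\sigma(y')\le\ell'\xi$, and hence $\ell\le\ell'$. The last condition then gives
\[
6(\ell'-\ell)\le \sigma(y)-2\sigma(y')-3\le 2(\ell'\xi-1)\le 2\xi(\ell'-\ell).
\]
This forces $\ell=\ell'$ and $\xi=1/\ell$. Conversely, for $\xi=1/n$, the $n$-fold expansions of $(5+\xi)$ and $(5-\xi)$ satisfy all five conditions. \qed
\end{example}

\subsection{Labels Can Dictate Lengths}

\begin{lemma}\label{lemma:five}
Let $\mu\in\R$ and $\rho>0$. Apply the map $t\mapsto\mu+\rho t$ to all elements of the time series in
\[
\S{Y}^+=\{(0),\,(7,5)\}\qquad\text{and}\qquad \S{Y}^-=\{(-4),\,(4),\,(18,-6)\}.
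\]
If $(u,v)$ separates the image of $\S{Y}^+$ from the image of $\S{Y}^-$, then $\abs{v}=1$.
\end{lemma}

\begin{proof}
By translating and scaling, we may assume $\mu=0$ and $\rho=1$. The function $f(x)=D(x,u)-D(x,v)$ is negative on $\S{Y}^+$ and positive on $\S{Y}^-$. The function $F(t)=f((t))$ is a polynomial of degree at most two, in which $t^2$ has the coefficient $n=\abs{u}-\abs{v}$. Since $32n=F(4)+F(-4)-2F(0)>0$, we have $\abs{u}>\abs{v}$.

Assume that $\abs{v}\ge 2$, and let $w\in\{u,v\}$. As $\abs{w}\geq 2$, some optimal path between a time series of length two and $w$ aligns every element of $w$ exactly once. For $r>0$, this yields
\[
D((6+r,6-r),w)=D((6-r),w)-4r\max_{1\le k<\abs{w}}\,\sum_{j=1}^k(w_j-6).
\]
Hence, $f((6+r,6-r))=r\,(J(r)+\beta)$, where $\beta$ does not depend on $r$ and
\[
J(r)=\frac{F(6-r)}{r}=nr-F'(6)+\frac{F(6)}{r}.
\]
The examples $(7,5)$ and $(18,-6)$ give $J(1)<-\beta<J(12)$. The examples $(0)$ and $(4)$ give $J(6)<0<J(2)$. But the differences
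\[
J(12)-J(1)=11\,\bigl(n-F(6)/12\bigr)\qquad\text{and}\qquad J(6)-J(2)=4\,\bigl(n-F(6)/12\bigr)
\]
have the same sign. This is a contradiction.
\end{proof}

\section{Undecidability in DTW-Spaces}\label{sec:theory}

Section \ref{subsec:tools} provides three tools for decomposing dtw-distances. Section \ref{subsec:systems} encodes polynomials by warping systems. Sections \ref{subsec:voronoi} and \ref{subsec:separability} prove the two theorems, and Section \ref{subsec:lengths} draws the consequences for length bounds.

\subsection{Segments, Stacks, and Probes}\label{subsec:tools}

Fix an optimal warping path between $x=(x_1,\ldots,x_m)$ and $z$. The elements of $z$ aligned with $x_i$ form a contiguous factor $z^i$ of $z$. We call $z^1,\ldots,z^m$ the \emph{segments} of $z$ with respect to $x$. The segment $z^1$ begins with $z_1$, and $D(x,z)=\sum_i D((x_i),z^i)$.

\begin{lemma}\label{lemma:segments}
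Let $z^1,\ldots,z^m$ be the segments of $z$ with respect to $x$. Then all $y^1,\ldots,y^m\in\S{T}$ satisfy
\[
D(y^1\cdots y^m,z)\le\sum_{i=1}^m D(y^i,z^i).
\]
\end{lemma}

\begin{proof}
The first index of $z^{i+1}$ in $z$ equals the last index of $z^i$ or exceeds it by one. Therefore, optimal paths for the pairs $(y^i,z^i)$ are joined by steps $(1,0)$ or $(1,1)$ to a warping path for $y^1\cdots y^m$ and $z$.
\end{proof}

For a given \emph{spacing} $L>0$, the \emph{stack} with \emph{blocks} $c^1,\ldots,c^m\in\S{T}$ is the concatenation
\[
\stack{c^1,\ldots,c^m}=c^1\,(c^2+L)\,(c^3+2L)\cdots(c^m+(m-1)L).
\]
The number $(i-1)L$ is the \emph{level} of the $i$-th block. The symbol $\zero$ stands for a list of blocks $(0),\ldots,(0)$ of the appropriate size.

\begin{lemma}\label{lemma:stacks}
Let $H>0$ and $L=5H$. If all elements of $c^1,\ldots,c^m,w^1,\ldots,w^m$ lie in $[-H,H]$, then
\[
D\bigl(\stack{c^1,\ldots,c^m},\stack{w^1,\ldots,w^m}\bigr)=\sum_{i=1}^m D(c^i,w^i).
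\]
\end{lemma}

\begin{proof}
Concatenating optimal paths of the blocks shows that the left side is at most the right side. For the converse, take any warping path for the two stacks. Call a point \emph{inner} if it aligns elements from blocks with the same number, and \emph{outer} otherwise. Let $t$ be the number of outer points. Each of them costs at least $(L-2H)^2=9H^2$.

By monotonicity, the inner points of block $i$ form a contiguous and possibly empty piece of the path. Let $t_i$ count the positions of $c^i$ and of $w^i$ that occur in no inner point. Adding at most $t_i$ points completes the piece to a warping path for $c^i$ and $w^i$. Every counted position occurs in an outer point, so $\sum_i t_i\le 2t$. An added point costs at most $4H^2$. Thus, the added points cost at most $8H^2t$, which does not exceed the cost of the discarded outer points.
\end{proof}

Lemma \ref{lemma:segments} applies to arbitrary time series and will exclude unintended solutions. Lemma \ref{lemma:stacks} will verify the intended ones. The third tool reads single elements of a time series. The sets of \emph{probes} are
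\[
\S{Q}(0)=\{(0)\}\qquad\text{and}\qquad \S{Q}(s)=\{(s),\,(s,0),\,(0,s),\,(0,s,0)\}\quad\text{for } s\neq 0.
\]
All probes are irreducible.

\begin{lemma}\label{lemma:probes}
Let $s\in\R$ and $w\in\S{T}$.
\begin{enumerate}
\itemsep0em
\item For every index $j$ of $w$, there is a $c\in\S{Q}(s)$ with $\Delta(c,w)\le s^2-2sw_j$.
\item Suppose that $\abs{w}=1$, or that $s^2-2sw_j\ge0$ for all $j$. Then $\Delta(c,w)\ge\min_j(s^2-2sw_j)$ for all $c\in\S{Q}(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $s=0$ is trivial, so let $s\ne0$. For the first assertion, choose the probe that has a leading zero exactly if $j>1$ and a trailing zero exactly if $j<\abs{w}$. Align $w_j$ with $s$ and all other elements with a zero.

For the second assertion, take an optimal path and let $I\neq\emptyset$ be the set of indices of $w$ aligned with $s$. Every other index is aligned with a zero. Hence, $\Delta(c,w)\ge\sum_{j\in I}(s^2-2sw_j)$. Under either hypothesis, this sum is at least the stated minimum.
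\end{proof}

\subsection{Warping Systems}\label{subsec:systems}

A \emph{warping system} in $m$ unknowns is a finite set $\S{W}$ of pairs $(c,\theta)$. Here, $\theta\in\Q$, and $c=(c^1,\ldots,c^m)\neq\zero$ is a list of irreducible time series with rational elements. A \emph{solution} is a list $w=(w^1,\ldots,w^m)$ of time series such that
\[
\sum_{i=1}^m\Delta(c^i,w^i)\ge\theta\qquad\text{for all }(c,\theta)\in\S{W}.
\]
A solution is \emph{strict} if all these inequalities are strict. \emph{Scaling} the system by $t>0$ replaces every $(c,\theta)$ by $(tc,t^2\theta)$. It multiplies the solutions by $t$ and preserves strictness.

\begin{proposition}\label{prop:system}
Let $P$ be an integer polynomial in $d$ variables, of degree at most $g$ in each variable, where $d,g\in\N$. From $P$ one can compute a warping system $\S{W}$ with the following properties:
\begin{enumerate}
\itemsep0em
\item If $\S{W}$ has a solution, then $P$ has a root.
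\item If $P$ has a root, then $\S{W}$ has a strict solution $w$ with $D((5),w^i)\le25$ for all $i$. In particular, all elements of this solution lie in $[0,10]$.
\item The numbers of unknowns and inequalities are bounded in terms of $d$ and $g$, and all $c^i$ have length at most three.
\end{enumerate}
\end{proposition}

\begin{proof}
We transform the equation $P(n)=0$ in three steps.

\medskip

\noindent
\emph{Step 1: Products of an integer and a real.}
Let $E=\{0,\ldots,g\}^d$ and $\g=(g,\ldots,g)$, and let $1_i$ be the $i$-th unit vector. Write $P(n)=\sum_{e\in E}P_e\,n^e$, where $n^e=\prod_i n_i^{e_i}$. Set
\[
B=\sum_{e}\abs{P_e},\qquad R=gd+1,\qquad K=RB+R+2.
\]
We introduce a real unknown $\xi_e$ for every $e\in E$ and abbreviate $\tau=\xi_{\g}/K$. Consider the conditions
\begin{gather}
0\le\xi_e\le3\quad(e\in E),\qquad \abs{\xi_0-1}\le\tau,\qquad \Bigl|\sum_{e}P_e\,\xi_{\g-e}\Bigr|\le\tau, \label{eq:linear}\\
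\abs{n_i\,\xi_{e+1_i}-\xi_e}\le\tau\qquad(i\in[d],\ e\in E,\ e_i<g). \label{eq:product}
\end{gather}
If $n$ is a root, then $\xi_e=n^{-e}$ satisfies all of them strictly.

Conversely, suppose that $n\in\N^d$ and $\xi$ satisfy \eqref{eq:linear} and \eqref{eq:product}. Induction on $e_1+\cdots+e_d$ gives
\[
\abs{\xi_e-n^{-e}}\le(1+e_1+\cdots+e_d)\,\tau\le R\tau.
\]
For $e=\g$, we obtain $(K-R)\tau\le n^{-\g}$. Therefore,
\[
\abs{P(n)}\,n^{-\g}=\Bigl|\sum_eP_e\,n^{-(\g-e)}\Bigr|\le(RB+1)\,\tau\le\frac{RB+1}{RB+2}\,n^{-\g}.
\]
Since $P(n)$ is an integer, $n$ is a root.

\medskip

\noindent
\emph{Step 2: Integers as lengths.}
Split every condition in \eqref{eq:product} into a \emph{positive} and a \emph{negative} constraint,
\[
n_i\,\xi_{e+1_i}\le\xi_e+\tau\qquad\text{and}\qquad n_i\,(-\xi_{e+1_i})\le-\xi_e+\tau.
\]
Number these constraints and write the $k$-th one as $n_{i(k)}\phi_k\le\psi_k$, where $\phi_k$ and $\psi_k$ are linear forms in $\xi$. For every $k$, we introduce an unknown time series $y^k$ and abbreviate $\ell_k=\abs{y^k}$ and $\sigma_k=\sigma(y^k)$. Following Example \ref{ex:multiply}, we replace \eqref{eq:product} by
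\begin{align}
\min y^k&\ge5+\phi_k, \label{eq:r1}\\
\sigma_k&\le\psi_k, \label{eq:r2}\\
6(\ell_l-\ell_k)&\le(\sigma_k-\psi_k)+2(\psi_l-\sigma_l). \label{eq:r3}
\end{align}
We impose \eqref{eq:r1} and \eqref{eq:r2} for all $k$. We impose \eqref{eq:r3} for all positive $k$ and negative $l$ with $i(k)=i(l)$.

Suppose that $\xi$ and the $y^k$ satisfy \eqref{eq:linear} and \eqref{eq:r1}--\eqref{eq:r3}. Then $\ell_k\phi_k\le\sigma_k\le\psi_k$ for all $k$. Define $n_i$ as the least $\ell_k$ over the positive $k$ with $i(k)=i$. All positive constraints hold for $n$, because $\phi_k\ge0$ for these $k$. Now let $l$ be negative, let $i=i(l)$, and set $\eta=\psi_l-\ell_l\phi_l\ge0$. Apply \eqref{eq:r3} with an index $k$ that attains $n_i$. This gives
\[
6(\ell_l-n_i)\le2(\psi_l-\sigma_l)\le2\eta.
\]
Since $-3\le\phi_l\le0$, we conclude that
\[
\psi_l-n_i\phi_l=\eta-(\ell_l-n_i)\abs{\phi_l}\ge\eta-\frac{\eta}{3}\abs{\phi_l}\ge0.
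\]
Thus, \eqref{eq:product} holds, and $n$ is a root by Step 1.

Conversely, let $n$ be a root and $\xi_e=n^{-e}$. Then $\psi_k=n_{i(k)}\phi_k+\tau$ for all $k$. Let $y^k$ consist of $n_{i(k)}$ copies of the positive number $5+\phi_k+\tau/(2n_{i(k)})$. Then $\sigma_k=\psi_k-\tau/2$. So \eqref{eq:r1} and \eqref{eq:r2} hold strictly, and the two sides of \eqref{eq:r3} are $0$ and $\tau/2>0$. Moreover, $\abs{\sigma_k}\le1+\tau/2\leq 2$, which gives $D((5),y^k)=\sigma_k^2/\ell_k\le4$.

\medskip

\noindent
\emph{Step 3: Excesses.}
By \eqref{eq:three}, the conditions \eqref{eq:r1}--\eqref{eq:r3} are equivalent to
\begin{align*}
(1+2\min y^k)-2\phi_k&\ge11,\\
\Delta((10),y^k)+20\psi_k&\ge0,\\
\Delta((-2),y^k)+\Delta((4),y^l)-4\psi_k+8\psi_l&\ge0.
\end{align*}
Write \eqref{eq:linear} as lower bounds on linear forms as well. None of these forms vanishes identically, because $1/K$ is not an integer. In every inequality, the real unknowns now enter the left side through a sum $\sum_e\beta_e\xi_e$ with rational coefficients.

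Introduce an unknown time series $w^e$ for every $e\in E$. In each inequality, put $s_e=-\beta_e/2$ and make the substitutions
\[
\beta_e\xi_e\;\longrightarrow\;\Delta(c^e,w^e)-s_e^2\qquad\text{and}\qquad 1+2\min y^k\;\longrightarrow\;\Delta(c',y^k).
\]
We include one copy of the inequality for every choice of probes $c^e\in\S{Q}(s_e)$ and $c'\in\S{Q}(-1)$. An unknown that does not occur receives the term $\Delta((0),\cdot)=0$. After moving constants to the right, we have a warping system $\S{W}$ in the unknowns $w^e$ and $y^k$. It has the third property.

Given a solution of $\S{W}$, let $\xi_e$ be the first element of $w^e$. By Lemma \ref{lemma:probes}(1), every inequality has a copy in which no substitution increases the left side. Hence, \eqref{eq:linear} and \eqref{eq:r1}--\eqref{eq:r3} hold, and $P$ has a root.

Given a root, take $\xi$ and the $y^k$ from Step 2 and set $w^e=(\xi_e)$. By Lemma \ref{lemma:probes}(2), no substitution decreases a left side, so this solution is strict. Finally, $0<\xi_e\le1$ gives $D((5),w^e)\le25$.
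\end{proof}

\subsection{Voronoi Cells}\label{subsec:voronoi}

The \emph{Voronoi cell} of $a$ with respect to a finite set $\S{C}\subseteq\S{T}$ is
\[
\S{V}(a)=\{z\in\S{T} \,:\, \delta(a,z)\le\delta(c,z)\text{ for all }c\in\S{C}\}.
\]
It always contains $a$, so we cannot encode solvability by non-emptiness. Instead, we cut the cell into two parts according to the first element of $z$. The part that does not contain $a$ will encode the solutions.

\begin{proposition}\label{prop:voronoi}
Let $P$ be as in Prop.~\ref{prop:system}, and let $\varepsilon>0$ be rational. One can compute irreducible rational time series $a,b,q$ with $q_1=5$ and a finite set $\S{C}$ of irreducible rational time series with the following properties, where $b'$ arises from $b$ by duplicating its first element:
\begin{enumerate}
\itemsep0em
\item For every $z\in\S{T}$ with $z_1\le1$, there is a $c\in\S{C}$ with $\delta(c,z)<\delta(b,z)$.
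\item If $P$ has no root, then $z_1\le1$ for all $z\in\S{V}(a)$.
\item If $P$ has a root, then some $\R^n$ contains a non-empty open set of irreducible time series $z$ with
\[
\delta(q,z)<\varepsilon\qquad\text{and}\qquad\delta(b,z)<\delta(a,z)<\delta(c,z)\quad\text{for all }c\in\S{C}\cup\{b'\}.
\]
\end{enumerate}
The number and the lengths of the computed time series are bounded in terms of $d$ and $g$.
\end{proposition}

\begin{proof}
Let $\S{W}$ be the system from Prop.~\ref{prop:system}, with $m$ unknowns. Scale it by a rational $t\in(0,1]$ so small that $25mt^2<\varepsilon^2$ and that afterwards $\theta\le9$ for all $(c,\theta)\in\S{W}$. All stacks in this proof have $m+5$ blocks: one \emph{gate block}, four \emph{constant blocks}, and $m$ \emph{main blocks}. Set
\[
a=\stack{(0),\zero},\qquad b=\stack{(9),\zero},\qquad q=\stack{(5),(0),(0),(0),(0),(5t),\ldots,(5t)}.
\]
The set $\S{C}$ has two kinds of members. The first kind are the four \emph{gates}
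\[
\stack{(1,0),\zero},\qquad\stack{(1,2),\zero},\qquad\stack{(-1),\zero},\qquad\stack{(0,9),\zero}.
\]
For the second kind, let $(c,\theta)\in\S{W}$. By Lagrange's four-square theorem, we can find rationals with $s_1^2+\cdots+s_4^2=9-\theta$. We include all stacks
\begin{equation}\label{eq:members}
\stack{(1),p^1,\ldots,p^4,c^1,\ldots,c^m}\qquad\text{with }p^j\in\S{Q}(s_j)\cup\S{Q}(-s_j).
\end{equation}
The spacing is $L=5H$, where $H\ge10$ is an integer that bounds the absolute values of the elements of all these blocks. The stacks are irreducible, because their blocks are irreducible and occupy disjoint ranges. The size bound follows from Prop.~\ref{prop:system}(3).

\medskip

\noindent
\emph{Property 1.} Let $z_1\le1$, and take the segments of $z$ with respect to $b$. Suppose that the first segment has length one. Since $(z_1+1)^2<(z_1-9)^2$, Lemma \ref{lemma:segments} shows that the third gate is closer to $z$ than $b$ is. If the first segment is longer, align $z_1$ with $0$ and the rest of the segment with $9$. Since $z_1^2<(z_1-9)^2$, the fourth gate is closer to $z$ than $b$ is.

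\medskip

\noindent
\emph{Property 2.} Let $z\in\S{V}(a)$ with $z_1>1$. We show that $P$ has a root. Take the segments of $z$ with respect to $a$ and subtract from each the level of its block. Denote the results by $o^0,o^1,\ldots,o^4,w^1,\ldots,w^m$. By Lemma \ref{lemma:segments}, every member $x=\stack{p^0,\ldots,p^4,c^1,\ldots,c^m}$ of $\S{C}$ satisfies
\begin{equation}\label{eq:cell}
0\le D(x,z)-D(a,z)\le\sum_{j=0}^4\Delta(p^j,o^j)+\sum_{i=1}^m\Delta(c^i,w^i).
\end{equation}
If $\abs{o^0}\ge2$, then $\Delta((1,0),o^0)\le1-2z_1<0$. This contradicts \eqref{eq:cell} for the first gate. Hence, $o^0=(z_1)$. The second gate now gives
\[
0\le\Delta((1,2),(z_1))=(z_1-1)(z_1-5).
\]
Thus, $z_1\ge5$ and $\Delta((1),o^0)=1-2z_1\le-9$.

Let $(c,\theta)\in\S{W}$. By Lemma \ref{lemma:probes}(1), applied to $s_j$ or to $-s_j$, we can choose the probes in \eqref{eq:members} such that $\Delta(p^j,o^j)\le s_j^2$ for $j\in[4]$. Then \eqref{eq:cell} yields
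\[
0\le-9+(9-\theta)+\sum_{i=1}^m\Delta(c^i,w^i).
\]
So $w$ solves $\S{W}$, and $P$ has a root.

\medskip

\noindent
\emph{Property 3.} Let $w$ be the strict solution from Prop.~\ref{prop:system}(2), multiplied by $t$. For $0<\eta<1$, set
\[
z=\stack{(5+\eta),(0),(0),(0),(0),w^1,\ldots,w^m}.
\]
Lemma \ref{lemma:stacks} gives the differences $D(x,z)-D(a,z)$ exactly. For the four gates, they are the positive numbers
\[
(4+\eta)^2,\qquad(4+\eta)\,\eta,\qquad11+2\eta,\qquad(4-\eta)^2.
\]
For a stack of the form \eqref{eq:members}, the difference is $\sum_i\Delta(c^i,w^i)-\theta-2\eta$. For $b'$, it is $2(4-\eta)^2-(5+\eta)^2$. Both are positive for small $\eta$. For $b$, the difference is $-9-18\eta<0$. Furthermore, $D(q,z)\le\eta^2+25mt^2<\varepsilon^2$ for small $\eta$.

Since $D(x,\cdot)$ is continuous on $\R^{\abs{z}}$, these finitely many strict inequalities hold in a neighborhood of $z$. The irreducible time series are open and dense in $\R^{\abs{z}}$, and the assertion follows.
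\end{proof}

\begin{theorem}\label{theorem:classifiers}
There is a constant $N_0$ such that the following statements hold for inputs consisting of at most $N_0$ time series of length at most $N_0$.
\begin{enumerate}
\itemsep0em
\item Agreement is undecidable, even for codebooks from which condensation deletes a single element.
\item Redundancy and ball separability are undecidable, under $\delta$ and under $\delta^*$.
\item For every $\alpha\ge1$, no algorithm approximates the margin within the factor $\alpha$, under $\delta$ or under $\delta^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $d$ and $g$ as in Hilbert's tenth problem and apply Prop.~\ref{prop:voronoi}. Label $a$ by $+$ and all other prototypes by $-$. Consider the codebooks
\[
\S{D}_0=\{a\}\cup\S{C},\qquad\S{D}_1=\S{D}_0\cup\{b\},\qquad\S{D}_2=\S{D}_0\cup\{b'\}.
\]

Suppose that $P$ has no root. If $z\notin\S{V}(a)$, all three classifiers return $\{-\}$. If $z\in\S{V}(a)$, then Properties 1 and 2 and Eq.~\eqref{eq:expansion} provide a $c\in\S{C}$ with
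\begin{equation}\label{eq:chain}
\delta(a,z)\le\delta(c,z)<\delta(b,z)\le\delta(b',z).
\end{equation}
So neither $b$ nor $b'$ is a nearest prototype, and we have $h_{\S{D}_0}=h_{\S{D}_1}=h_{\S{D}_2}$ on all of $\S{T}$. A ball that contains $\{a,b\}$ and avoids $\S{C}$ would have its center in $\S{V}(a)$, which \eqref{eq:chain} rules out. Finally, every warping path aligns the first elements, so $\operatorname{mar}_{\S{D}_0}(q)\ge 5-1=4$.

Suppose that $P$ has a root. On the open set from Property 3, the classifiers $h_{\S{D}_0}$ and $h_{\S{D}_2}$ return $\{+\}$, whereas $h_{\S{D}_1}$ returns $\{-\}$. Every point of this set is the center of a ball that contains $\{a,b\}$ and avoids $\S{C}$. Moreover, $\operatorname{mar}_{\S{D}_0}(q)<\varepsilon$.

This proves the second statement for $\delta$. With $\varepsilon\le4/\alpha^2$, it also proves the third. Both statements carry over to $\delta^*$: we have $\delta^*(x,z)=\delta(x,z^*)$ for all $x\in\S{D}_1\cup\{q\}$, and the time series in Property 3 are irreducible.

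For the first statement, note that condensing the prototypes of $\S{D}_2$ deletes one element and gives $\S{D}_1$. Almost every time series is irreducible, so $h^*_{\S{D}_2}=h_{\S{D}_1}$ almost everywhere. Hence, $h_{\S{D}_2}=h^*_{\S{D}_2}$ holds almost everywhere exactly when $P$ has no root.
\end{proof}

\subsection{Separability}\label{subsec:separability}

The \emph{moments} of a time series $x$ are the entries of $M(x)=\bigl(\abs{x},\sum_jx_j,\sum_jx_j^2\bigr)$. They determine $D(x,(\nu))=\sum_j(x_j-\nu)^2$ for every $\nu\in\R$. In particular,
\begin{equation}\label{eq:moments}
M(x)=M(a)+(0,0,\theta)\ \text{ and }\ \abs{v}=1\qquad\Longrightarrow\qquad D(x,v)=D(a,v)+\theta.
\end{equation}
We adjust moments by duplicating elements. A duplication does not increase the distance to a second prototype $u$ if the corresponding segment of $u$ is long enough, because
\begin{equation}\label{eq:free}
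D((s,s),w)=D((s),w)\qquad\text{whenever }\abs{w}\ge2.
\end{equation}

\begin{theorem}\label{theorem:separability}
Separability is undecidable, even if $\S{X}^+$ has three members and no two examples from different classes are warping identical.
\end{theorem}

\begin{proof}
Given $P$, we construct a training set that is separable exactly when $P$ has a root.

\medskip

\noindent
\emph{Construction.}
Let $\S{W}$ be the system from Prop.~\ref{prop:system}, with $m$ unknowns. Scale it by an integer $t\ge1$ such that all $c^i$ have integer elements and all $\theta$ are even integers. Let $H\ge10t$ be an integer that bounds the absolute values of the elements of all $c^i$, and use the spacing $L=5H$.

Let $G\ge2$ be an integer to be fixed below. A \emph{padding} is an expansion of the $2G$-fold concatenation $(-1,0,1)^{2G}$ that replaces each element by one or two copies. The \emph{standard padding} is
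\[
\pi_0=(-1,-1,0,0,1,1)^G\,(-1,0,1)^G.
\]
Its last $3G$ positions are called \emph{single}. For a time series $\pi$ and a list $c=(c^1,\ldots,c^m)$, we write
\[
X(\pi,c)=\stack{\pi,c^1,\ldots,c^m,(0)}\qquad\text{and}\qquad a=X(\pi_0,\zero).
\]
For $(c,\theta)\in\S{W}$, the integer vector
\[
(\alpha_0,\alpha_1,\alpha_2)=M(a)+(0,0,\theta)-M(X(\pi_0,c))
\]
does not depend on $G$. We have $\alpha_1\equiv\alpha_2\pmod 2$, because $\theta$ is even and every integer has the parity of its square. Hence,
\[
r_{-1}=\frac{\alpha_2-\alpha_1}{2},\qquad r_0=\alpha_0-\alpha_2,\qquad r_1=\frac{\alpha_2+\alpha_1}{2}
\]
are integers. Suppose that a padding $\pi$ has $r_s$ more occurrences of $s$ than $\pi_0$, for each $s\in\{-1,0,1\}$. Since the first block has level zero, we obtain
\begin{equation}\label{eq:padded}
M(X(\pi,c))=M(a)+(0,0,\theta).
\end{equation}
Fix $G$ larger than all numbers $\abs{r_s}$ that arise from $\S{W}$. The training set has four groups of examples.
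\begin{enumerate}
\item[(A)] The time series $a$ is a positive example.
\item[(B)] For every $(c,\theta)\in\S{W}$ and every padding $\pi$ satisfying \eqref{eq:padded}, the time series $X(\pi,c)$ is a negative example.
\item[(C)] For every ordered pair of distinct single positions with the same value, modify $a$ by adding $3$ at the first position and subtracting $3$ at the second. The result is a negative example. Its moments are $M(a)+(0,0,18)$.
\item[(D)] Let $\mu=(m+1)L+1$. Choose a rational $\rho>0$ such that $\kappa=1/(\abs{a}\rho^2)$ lies between $13$ and $15$. The images of $\S{Y}^+$ and $\S{Y}^-$ from Lemma \ref{lemma:five} are positive and negative examples, respectively.
\end{enumerate}
There are three positive examples. Every example in (B) and (C) contains a value that does not occur in $a$. The examples in (D) are distinct and irreducible, and all other examples have longer condensed forms. Thus, no two examples from different classes are warping identical.

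\medskip

\noindent
\emph{Separating prototypes yield a root.}
Let $(u,v)$ separate the training set. By Lemma \ref{lemma:five}, we have $\abs{v}=1$. Take the segments of $u$ with respect to $a$.

Assume that two single positions with the same value have segments $(\lambda)$ and $(\lambda')$ of length one, where $\lambda\ge\lambda'$. Let $x$ be the example in (C) that raises the position of $\lambda$ and lowers that of $\lambda'$. Lemma \ref{lemma:segments} and Eq.~\eqref{eq:moments} give
\[
D(x,u)\le D(a,u)+18-6(\lambda-\lambda')<D(a,v)+18=D(x,v),
\]
although $x$ is negative. Therefore, for each $s\in\{-1,0,1\}$, at least $G-1$ single positions with value $s$ have a segment of length at least two. We call these positions \emph{free}.

For $i\in[m]$, let $w^i$ be the segment of block $i+1$ of $a$, with the level $iL$ subtracted. We show that $w$ solves $\S{W}$. Let $(c,\theta)\in\S{W}$, with associated numbers $r_s$. Starting from $\pi_0$, duplicate $r_s$ free positions with value $s$ whenever $r_s>0$, and call the result $\pi'$. Lemma \ref{lemma:segments} and Eq.~\eqref{eq:free} yield
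\[
D(X(\pi',c),u)\le D(a,u)+\sum_{i=1}^m\Delta(c^i,w^i).
\]
Next, whenever $r_s<0$, shorten $\abs{r_s}$ of the $G$ original pairs $(s,s)$ to one element, and call the result $\pi$. Then $x=X(\pi,c)$ belongs to group (B), and $X(\pi',c)$ is an expansion of $x$. Using the labels of $a$ and $x$ together with \eqref{eq:moments} and \eqref{eq:expansion}, we obtain
\[
D(a,u)+\theta<D(a,v)+\theta=D(x,v)<D(x,u)\le D(a,u)+\sum_{i=1}^m\Delta(c^i,w^i).
\]
Thus, $w$ solves $\S{W}$, and $P$ has a root.

\medskip

\noindent
\emph{A root yields separating prototypes.}
Let $w$ be the strict solution from Prop.~\ref{prop:system}(2), multiplied by $t$. Let $\omega$ arise from $(-1,0,1)^{2G}$ by replacing every element by a run of $19$ copies. For $N\in\N$, set
\[
u=\stack{\omega,w^1,\ldots,w^m,(1)^N}.
\]
Every padding is warping identical to $\omega$. By Lemma \ref{lemma:stacks}, we have $D(a,u)=N+\sum_i\norm{w^i}^2$, and every example $x=X(\pi,c)$ in (B) satisfies
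\[
D(x,u)-D(a,u)=\sum_{i=1}^m\Delta(c^i,w^i)>\theta.
\]

An example in (C) has the form $x=X(\tilde\pi,\zero)$, where $\tilde\pi$ has only $6G-2$ maximal constant runs with values in $\{-1,0,1\}$. Consider a warping path for $\tilde\pi$ and $\omega$. Suppose that each of the $6G$ runs of $\omega$ has an element aligned with an equal element of $\tilde\pi$. The path is monotone and consecutive runs have different values, so these elements of $\tilde\pi$ lie in $6G$ different runs. This is impossible. Hence, all $19$ elements of some run of $\omega$ are aligned with other integers, and Lemma \ref{lemma:stacks} gives
\[
D(x,u)-D(a,u)=D(\tilde\pi,\omega)\ge19>18.
\]

For $x$ in (B) or (C), define $\theta_x$ by $M(x)=M(a)+(0,0,\theta_x)$. We have shown that there is a $\gamma>0$, independent of $N$, with $D(x,u)>D(a,u)+\gamma+\theta_x$ for all these $x$. For large $N$, let $v=(\nu)$, where $\nu$ is the larger solution of the quadratic equation
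\[
D(a,(\nu))=D(a,u)+\gamma.
\]
Then $a$ is closer to $u$ than to $v$. By \eqref{eq:moments}, all examples in (B) and (C) are closer to $v$ than to $u$.

It remains to check group (D). As $N\to\infty$, we have $\nu^2/N\to1/\abs{a}=\kappa\rho^2$. The prototype $u$ consists of a fixed prefix followed by $N$ copies of $\mu$. Let $x=\mu+\rho y$ with $y\in\S{Y}^+\cup\S{Y}^-$. Every copy of $\mu$ costs at least $\rho^2\min_jy_j^2$. Aligning all copies with a closest element of $x$ attains this cost, and the rest of such a path has bounded cost. Therefore,
\[
\lim_{N\to\infty}\frac{D(x,u)-D(x,v)}{N\rho^2}=\min_jy_j^2-\kappa\abs{y}.
\]
On $\S{Y}^+$, this limit takes the negative values $-\kappa$ and $25-2\kappa$. On $\S{Y}^-$, it takes the positive values $16-\kappa$ and $36-2\kappa$. Hence, $(u,v)$ separates the training set for all sufficiently large $N$.
\end{proof}

\subsection{Length Bounds}\label{subsec:lengths}

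We close by locating the source of undecidability in the unknown lengths.

\begin{corollary}
No computable function of the input bounds any of the following quantities on the inputs for which it is defined:
\begin{enumerate}
\itemsep0em
\item the least total length of two separating prototypes,
\item the least length of the center of a separating ball,
\item the least length of a query on which two given nearest-neighbor classifiers differ.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed lengths, $D$ is the minimum of finitely many quadratic polynomials with integer coefficients. The existence of such prototypes, centers, or queries of given lengths is thus a first-order sentence over the ordered field of reals. These sentences are decidable by Tarski's theorem \cite{Tarski1951}. A computable bound would therefore decide separability, ball separability, or redundancy, in contradiction to Theorems \ref{theorem:classifiers} and \ref{theorem:separability}.
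\end{proof}

Warping alone does not cause this behavior. The \emph{discrete Fr\'echet distance} \cite{Eiter1994} is defined by $\delta_F(x,y)=\min_p\max_{(i,j)\in p}\abs{x_i-y_j}$, where $p$ ranges over the same warping paths. A standard pumping argument bounds the relevant lengths.

\begin{proposition}\label{prop:frechet}
Let $\S{X}$ be a finite set of time series of total length $s$. For every $z\in\S{T}$, there is a $z'\in\S{T}$ with $\abs{z'}\le3^s$ and $\delta_F(x,z')=\delta_F(x,z)$ for all $x\in\S{X}$.
\end{proposition}

\begin{proof}
Let $r_x=\delta_F(x,z)$. The \emph{state} of a time series $y$ is the list of the signs of $\delta_F((x_1,\ldots,x_i),y)-r_x$ for all $x\in\S{X}$ and $i\in[\abs{x}]$. There are at most $3^s$ states. The dynamic program for $\delta_F$ combines the numbers $\abs{x_i-y_j}$ only by minima and maxima. These operations commute with the monotone map $t\mapsto\operatorname{sign}(t-r_x)$. Hence, the state after appending an element depends only on that element and the previous state.

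If $\abs{z}>3^s$, then two non-empty prefixes of $z$ have the same state. Replacing the longer prefix by the shorter one preserves the final state and thus all distances $r_x$. Repeating this step yields $z'$.
\end{proof}

By Prop.~\ref{prop:frechet} and Tarski's theorem, separability, ball separability, and redundancy are decidable under $\delta_F$.

\section{Conclusion}\label{sec:conclusion}

The dtw-distance charges every copy of a replicated element, and comparisons of such charges can express integer arithmetic. As a result, no algorithm decides whether two prototypes fit a training set, whether a prototype is redundant, or whether semi-metrification changes a nearest-neighbor classifier. The semi-metric removes exact replications but not approximate ones, and its Voronoi cells encode the same arithmetic. Exact methods for training or verifying these classifiers must therefore restrict the problem, for example by fixing the lengths in advance. Unlike for the sample mean, no computable choice of lengths is without loss.

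Our results concern worst-case inputs, unconstrained warping paths, and unknown time series of unbounded length and precision. They leave open whether separability by two prototypes is decidable under the semi-metric, and whether the problems of Section \ref{subsec:problems} become decidable when the unknown time series take values in a given finite set.

\end{document}
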